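# Quantum algorithms for hierarchical, agglomerative clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which of the seven standard agglomerative clustering schemes can be accelerated on a quantum computer. The input is an oracle for the dissimilarities between $N$ points, and the output is the sequence of merges. Classically, every scheme needs $\Theta(N^2)$ queries, and a quantum speed-up was known for single linkage. There are three contributions: (1) We compute exact complete linkage in time $\tilde O(N^{7/4})$. (2) We prove that the five remaining schemes need $\Omega(N^2)$ quantum queries, even on Euclidean data. (3) If each merge may exceed the current minimum by a fixed factor $1+\varepsilon$, all seven schemes take time $\tilde O(N^{3/2})$, which is optimal up to logarithmic factors.

## 1 Introduction

Agglomerative clustering builds a hierarchy by repeatedly joining the two closest clusters. Seven definitions of "closest" are in general use: single, complete, average, weighted, Ward, centroid and median linkage. Given a dissimilarity matrix, each of these hierarchies can be computed in time $O(N^2)$ (Murtagh, 1983; Eppstein, 2000), and no classical algorithm does better.

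A quantum algorithm need not read the whole matrix. Single linkage is a minimum spanning tree problem (Gower and Ross, 1969), which takes $\Theta(N^{3/2})$ quantum queries (Dürr et al., 2006). This became one of the first provable speed-ups in unsupervised learning (Aïmeur et al., 2013). For the other six schemes, we know of no earlier worst-case algorithm with $o(N^2)$ queries, and of no proof that there is none. The difficulty is that a merge can no longer be justified by one matrix entry. It depends on a whole block, and the blocks change with every step.

This paper decides the question for every scheme:

- Exact complete linkage has a polynomial quantum speed-up (Theorem 2).
- Exact average, weighted, Ward, centroid and median linkage have no asymptotic speed-up (Theorem 7).
- Approximate clustering has exponent exactly $3/2$ for all seven schemes (Theorems 3, 6 and 8).

The table lists the query complexities. Its last column is for fixed $\varepsilon\in(0,1]$ and polynomially bounded aspect ratio.

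| Scheme | Exact | Approximate |
|---|---|---|
| single | $\Theta(N^{3/2})$, known | $\Theta(N^{3/2})$ |
| complete | $\Omega(N^{3/2})$ and $\tilde O(N^{7/4})$ | $\tilde\Theta(N^{3/2})$ |
| average, weighted, Ward, centroid, median | $\Theta(N^2)$ | $\tilde\Theta(N^{3/2})$ |

One entry is not tight: we do not determine the exponent of exact complete linkage.

Section 2 fixes the setting. Section 3 presents two algorithms and proves them correct. Section 4 contains their running times and the lower bounds. Section 5 discusses other approaches, Section 6 comments on vector data, and Section 7 concludes.

## 2 Data structures and the definition of the problem

### 2.1 Input

The input is a symmetric, nonnegative $N\times N$ matrix $d$ with zero diagonal. A query applies the map $|x,y,v\rangle\mapsto|x,y,v\oplus d(x,y)\rangle$. For the *geometric* schemes (Ward, centroid and median), the entries are squared distances between points of a Euclidean space. The coordinates are not given.

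Running times count queries, gates, word operations and accesses to a memory that is written classically and read in superposition. The query bounds do not depend on such a memory. An algorithm must succeed with probability at least $2/3$ on every input.

For approximate clustering, we assume that the off-diagonal entries lie in $[1,\Delta]$. The notation $\tilde O$ hides powers of $\log N$, and in the approximate case powers of $\log(N\Delta/\varepsilon)$.

### 2.2 The clustering schemes and their output

Each cluster $A$ carries a probability distribution $w_A$ on its points. In the weighted and median schemes, $w_A(x)=2^{-i}$, where the *depth* $i$ is the number of merges leading from $\{x\}$ to $A$. In the other schemes, $w_A$ is uniform. Put

$$M(A,B)=\sum_{x\in A,\;y\in B}w_A(x)w_B(y)\,d(x,y).$$

In the geometric schemes, the centers $c_A=\sum_x w_A(x)\,x$ satisfy

$$\|c_A-c_B\|^2=M(A,B)-\tfrac12M(A,A)-\tfrac12M(B,B).\tag{1}$$

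The usual update formulas have the following closed forms. We state the geometric ones without square roots.

| Scheme | Cluster dissimilarity $D(A,B)$ |
|---|---|
| single, complete | minimum, maximum of $d$ on $A\times B$ |
| average, weighted | $M(A,B)$ |
| centroid, median | $\Vert c_A-c_B\Vert^2$ |
| Ward | $\frac{2\lvert A\rvert\lvert B\rvert}{\lvert A\rvert+\lvert B\rvert}\Vert c_A-c_B\Vert^2$ |

**Definition.** An *$\varepsilon$-approximate dendrogram* is a list of $N-1$ triples $(A,B,h)$. Starting from the singletons, each triple merges two current clusters $A,B$ and reports a height $h$ with

$$D(A,B)\le h\le(1+\varepsilon)\min_{A'\ne B'}D(A',B').$$

The minimum ranges over the clusters present just before the merge. For $\varepsilon=0$, the dendrogram is *exact*. Ties may be resolved arbitrarily.

### 2.3 Quantum subroutines

We use two standard results.

- **Extremum finding** (Dürr and Høyer, 1996). The minimum or maximum of $n$ values, with its position, can be found with $O(\sqrt n)$ evaluations.
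- **Amplitude estimation** (Brassard et al., 2002). Let a reversible routine sample a variable in $[0,1]$ with mean $p$. Then $O(t)$ calls estimate $p$ within $2\pi\sqrt p/t+\pi^2/t^2$, with probability at least $8/\pi^2$.

In particular, additive error $\alpha$ costs $O(1/\alpha)$ calls. Moreover, a sum of $n$ nonnegative numbers can be estimated with relative error $\alpha$ at cost $\tilde O(\sqrt n/\alpha)$. To do so, divide by the maximum, after which the mean is at least $1/n$.

We reduce all failure probabilities by repetition. Subroutines are nested to constant depth and called polynomially often, so logarithmic overhead makes all searches correct simultaneously with high probability. We argue on this event.

An estimate cannot decide reliably whether a value lies just above or just below a threshold. We therefore need a search that tolerates undecided items.

**Lemma 1.** *In a list of $n$ items, let some be good, some bad, and the rest neither. Suppose that a test of cost $c$ accepts good items with probability at least $2/3$ and bad items with probability at most $1/3$. Then there is a search with one of two outcomes:*

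- *At cost $\tilde O(c\sqrt p)$, it returns a position $p$ such that item $p$ is not bad and no earlier item is good.*
- *At cost $\tilde O(c\sqrt n)$, it correctly reports that no item is good.*

*Proof.* Reduce the error of the test on good and bad items to $\zeta$ by majority vote. To search an interval of $m$ items, apply amplitude amplification (Brassard et al., 2002) to the experiment that tests a uniformly random item. Stop after $\tilde O(\sqrt m)$ calls.

If a good item exists, the experiment accepts with probability at least $1/(2m)$, so some item is returned with high probability. A run of $t$ iterations multiplies the probability of each accepting outcome by at most $(2t+1)^2$. Hence a bad item is returned with probability $\tilde O(m\zeta)$, which we make negligible.

Search the intervals $[2^i,2^{i+1})$ in order until one returns an item. We then have positions $u<v$ such that nothing up to $u$ is good and item $v$ is not bad. Search $(u,\lfloor(u+v)/2\rfloor]$. If an item is returned, its position becomes $v$. Otherwise the midpoint becomes $u$. After logarithmically many steps $v=u+1$, and we return $p=v$. Every interval searched has length at most $p$. ∎

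## 3 Algorithms

### 3.1 The exact complete linkage algorithm

Break ties among the entries of $d$ by the indices of their unordered pairs. Complete linkage only takes maxima and minima, so a valid run for this refined order is valid for $d$. Different pairs of current clusters now have different dissimilarities.

Two clusters are *reciprocal nearest neighbors* if each is the nearest neighbor of the other. For complete linkage, one may merge such pairs in any order. Sorting the resulting triples by height then gives the exact dendrogram. This is the basis of the nearest-neighbor chain (Murtagh, 1983), and it is proved in Müllner (2011, §3.2).

What we need is a fast nearest-neighbor search for large clusters. Let $\beta=\lceil\sqrt N\rceil$. Divide each cluster $A$ into a *buffer* of fewer than $\beta$ points and a *core*. If the core is not empty, we store the table

$$T_A[y]=\max_{x\in\operatorname{core}(A)}d(x,y)\qquad(y\notin A).$$

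**Figure 1. Exact complete linkage.**

1. Start with the singletons, empty cores and an empty stack.
2. While more than one cluster remains:
   1. If the stack is empty, push any cluster.
   2. Find the nearest neighbor $B$ of the top cluster $A$.
   3. If $B$ is not directly below $A$, push $B$ and begin the next iteration.
   4. Pop $A$ and $B$, record $(A,B,D(A,B))$ and merge them. Unite their buffers and their cores. If both have tables, take the entrywise maximum. If only one has a table, keep it.
   5. If the buffer now has at least $\beta$ points, *flush* it. For each outside point $y$, find the maximum of $d(x,y)$ over the buffer by extremum finding, and update or create the table entry. Then move the buffer into the core.
3. Sort the recorded triples by height.

For step 2.2, keep the clusters in arrays by size class $[2^k,2^{k+1})$. The value $D(A,B)$ is the maximum of at most $\beta|B|$ numbers: the entries between the buffer of $A$ and $B$, and the values $T_A[y]$ for $y\in B$. In each class, run minimum finding over $B\ne A$, and evaluate $D(A,B)$ by maximum finding. Return the best result over all classes.

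**Theorem 2.** *The algorithm in Figure 1 computes an exact complete linkage dendrogram in time $\tilde O(N^{7/4})$.*

*Proof of correctness.* The tables keep their defining property under merges and flushes, so step 2.2 is correct.

Each cluster on the stack, except the bottom one, is the nearest neighbor of the cluster below it. This remains true when the top two are merged, because $D(A\cup B,C)=\max\{D(A,C),D(B,C)\}$. Dissimilarities decrease strictly up the stack. Hence the cluster found in step 2.2 is either directly below $A$ or not on the stack.

Thus only reciprocal nearest neighbors are merged, and the result quoted above applies. The running time is proved in Section 4.1. ∎

### 3.2 The approximate algorithm

This algorithm covers the six schemes other than single linkage, for which the known exact algorithm suffices. It keeps a priority queue of lower bounds on cluster dissimilarities and improves a bound only when it reaches the front. For $0<\varepsilon\le1$, put

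$$\eta=\min\Big\{\varepsilon,\frac1{16\log_2N}\Big\},\qquad \delta=\frac\eta{40},\qquad \tau_\ell=\frac{(1+\delta)^\ell}8,\qquad z=\Big\lceil\log_2\frac{1000N\Delta}{\delta}\Big\rceil .$$

In the weighted and median schemes, a point of a cluster is *retained* if its depth is at most $z$. Every cluster has such a point. In the other schemes, all points are retained.

**Nodes.** Each current cluster is represented by a *node*, and we use the same letter for both. Normally a merge kills both nodes and creates a new one. There is one exception, for the complete, average and Ward schemes. If $\lfloor\log_{1+\delta}|\cdot|\rfloor$ is the same for the union as for its larger part, the node of the larger part survives and represents the union.

A node receives a *load* $s(A)$ at its creation:

- For complete, average and Ward, the load is the size of the cluster. The size stays below $(1+\delta)s(A)$ while the node lives.
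- For weighted, it is the number of retained points.
- For centroid and median, it is $1$.

The *rank* of a node is $\lfloor\log_2s(A)\rfloor$. New nodes of rank $k$ are appended to a list $\mathcal L_k$, and dead nodes stay in it. We use only $k=0$ for centroid and median, and $0\le k\le\log_2N$ otherwise.

**Scans.** A live node $A$ has one *scan* $(A,k)$ for every $k$. A scan consists of a *level* and a position in $\mathcal L_k$. To *start* it means to set the level to $0$ and the position to the beginning of the list. Write $\mu(A,k)=\min\{s(A),2^k\}$.

**Figure 2. Approximate linkage.**

1. Create a node for every point. Then start all their scans.
2. While more than one cluster remains:
   1. Select a scan $(A,k)$ of smallest level $\ell$.
   2. Apply Lemma 1 to $\mathcal L_k$, from the position of the scan onward. A node $B$ is good if it is live, $B\ne A$ and $D(A,B)\le\tau_{\ell+1}$. It is bad if it is dead, $B=A$ or $D(A,B)>\tau_{\ell+2}$.
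   3. If nothing is returned, raise the level by one, reset the position, and begin the next iteration.
   4. If $B$ is returned, move the position past $B$. Output $(A,B,\tau_{\ell+2})$ and merge the clusters.
   5. Discard the scans of dead nodes. If a node was created, start its scans.
   6. In the Ward scheme, if a node $C$ survived, check each scan $(C,j)$. Start it again if $C$ has gained more than $\delta s(C)/\sqrt{\mu(C,j)}$ points since that scan was last started.

Step 2.6 is needed because Ward's dissimilarity between two large clusters is sensitive to small movements of their centers. Scans of large clusters are therefore restarted more often, but their lists are short.

**Theorem 3.** *The algorithm in Figure 2 produces an $\eta$-approximate dendrogram for the complete, average, weighted, Ward, centroid and median schemes.*

Call the run *valid so far* if all previous searches were correct and all previous triples satisfy the definition with parameter $\eta$. Let $H$ be the largest height reported so far, with $H=1$ before the first merge. Always $H\ge1$.

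**Proposition 4.** *In a geometric scheme, if the run is valid so far, any two current clusters satisfy $D(A,B)\ge H/8$.*

**Proposition 5.** *If the run is valid so far, $D(A,B)$ can be estimated with relative error $\delta/3$ at cost $\tilde O(\sqrt{s(A)s(B)}/\delta)$. For Ward's scheme, the cost is $\tilde O(\min\{s(A),s(B)\}/\delta)$.*

*Proof of Theorem 3.* We use induction over the iterations. Proposition 5 provides the test for step 2.2, since $(1-\delta/3)(1+\delta)\ge1+\delta/3$.

Let $A,B$ be any two live nodes, with ranks $k_A,k_B$. Of the scans $(A,k_B)$ and $(B,k_A)$, call the one that was started more recently *responsible* for the pair. If both were last started in step 1, choose either. Both nodes existed at that start.

Suppose that the responsible scan has level $\ell'\ge1$. It has then completed a pass at level $\ell'-1$. The other node was not returned in this pass, since both nodes still live, so it was passed over as not good. Hence, at some moment after the last start of both scans, the dissimilarity of the pair was

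$$D_{\rm old}>\tau_{\ell'}.\tag{2}$$

We claim that its present value satisfies

$$D_{\rm old}\le(1+16\delta)^2D_{\rm now}.\tag{3}$$

For weighted, centroid and median linkage, the cluster of a live node never changes. For complete linkage, growth cannot decrease $D$. For average linkage, growth cannot decrease the sum over $A\times B$, and $|A||B|$ grows by less than $(1+\delta)^2$.

It remains to treat Ward's scheme. Its size factor is at least $1$, so merged centers are at distance at most $\sqrt H$. When $A$ absorbs $q$ points, its center therefore moves by at most $q\sqrt H/s(A)$.

Let $m=\min\{s(A),s(B)\}$. Both scans have $\mu\ge m/2$. By step 2.6, each center has moved by at most $\delta\sqrt{2H/m}$ since the moment in (2). The size factor has not decreased, and it is at most $4m$. Thus

$$\sqrt{D_{\rm old}}\le\sqrt{D_{\rm now}}+2\delta\sqrt{8H}\le(1+16\delta)\sqrt{D_{\rm now}},$$

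where the last step uses Proposition 4. This proves (3).

Now let $\ell$ be the level selected in step 2.1. If $\ell\ge1$, then (2) and (3) give $\tau_\ell\le(1+16\delta)^2\min D$. If $\ell=0$, the same holds because $\min D\ge1/8$. This follows from Proposition 4 for the geometric schemes and from $d\ge1$ for the others. A returned pair therefore satisfies

$$D(A,B)\le\tau_{\ell+2}\le(1+\delta)^2(1+16\delta)^2\min D\le(1+40\delta)\min D,$$

since $\delta\le1/640$. The run remains valid. ∎

*Proof of Proposition 4.* The claim is clear before the first merge.

**Ward's scheme.** Consider the moment just before a merge that reported $H$. All dissimilarities were then at least $G=H/(1+\eta)$. We show that from this moment on, every current pair satisfies

$$D(A,B)\ge G\,(|A||B|)^{-4\eta}.\tag{4}$$

This suffices, because $GN^{-8\eta}\ge H/2$.

Let $A,B$ be merged, with sizes $a\ge b$, and let $C$ be a third cluster, of size $c$. Put $m=\min\{D(A,C),D(B,C)\}$. Validity gives $D(A,B)\le(1+\eta)m$. By Ward's update formula,

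$$D(A\cup B,C)=\frac{(a+c)D(A,C)+(b+c)D(B,C)-cD(A,B)}{a+b+c}\ge m\Big(1-\frac{\eta c}{a+b+c}\Big).$$

*Case $c\le2b$.* By induction, $m\ge G(ac)^{-4\eta}$. With $x=b/(a+b)$, the last bracket is at least

$$1-2\eta x\ge e^{-4\eta x}\ge(1-x)^{4\eta}=\Big(\frac a{a+b}\Big)^{4\eta}.$$

This gives (4) for the new pair.

*Case $c>2b$.* Apply the induction hypothesis to $A,B$ instead. Since $(1-\eta)/(1+\eta)\ge2^{-4\eta}$,

$$D(A\cup B,C)\ge\frac{1-\eta}{1+\eta}D(A,B)\ge G(2ab)^{-4\eta}\ge G\big((a+b)c\big)^{-4\eta}.$$

**The centroid and median schemes.** Let $L$ be the largest level at which a merge has occurred. Then $L\ge1$, and $H=\tau_{L+2}$ gives $\tau_L\ge16H/17$.

Only the scan of the newest cluster can have a level below $L$. Indeed, a merge at a level below $L$ uses that scan and destroys it. At any other merge, all scans have a level at least the updated $L$. In both cases the merge starts just one new scan.

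By (2), all pairs that avoid the newest cluster therefore have dissimilarity greater than $\tau_L$. With $L$ at its updated value, this holds both just before and just after each merge.

It remains to bound the dissimilarity from a new cluster $A\cup B$ to another cluster $C$. Write $h=D(A,B)$ and $c_{A\cup B}=\lambda c_A+(1-\lambda)c_B$. If $h\ge\tau_L/4$, then

$$D(A\cup B,C)=\lambda D(A,C)+(1-\lambda)D(B,C)-\lambda(1-\lambda)h\ge\frac h{1+\eta}-\frac h4\ge\frac{\tau_L}6.$$

If $h<\tau_L/4$, one of the merged clusters, say $A$, was the newest. Hence $D(B,C)>\tau_L$. The new center lies within $\sqrt h$ of $c_B$, so $D(A\cup B,C)\ge\tau_L/4$. Both bounds are at least $H/8$. ∎

*Proof of Proposition 5.* For complete linkage, use maximum finding on $A\times B$. For average linkage, estimate the sum over $A\times B$ as in Section 2.3.

In the weighted and median schemes, the points of a cluster that are not retained have total weight at most $N2^{-z}$. Omitting their terms changes any value of $M$ by at most $2N\Delta2^{-z}\le\delta/500$. For weighted linkage we have $D\ge1$, so it suffices to estimate the remaining sum of $s(A)s(B)$ terms.

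For the geometric schemes, we estimate the three means in (1) and must control the cancellation between them. First, every retained point lies within $R=z\sqrt H$ of the center of its cluster. In the median scheme, each of its at most $z$ merges moves the center by at most $\sqrt H/2$. With uniform weights, growth from size $a$ to size $a+b$ moves the center by at most

$$\frac b{a+b}\sqrt H\le\sqrt H\,\ln\frac{a+b}a,$$

and these amounts sum to at most $\sqrt H\ln N$.

Query one pair of retained points $x_0\in A$, $y_0\in B$. Then $U=(\sqrt{d(x_0,y_0)}+4R)^2$ is a known upper bound on all entries between retained points of $A\cup B$. With $r=\|c_A-c_B\|$, we have $U\le(r+6R)^2$.

Let $\nu=\min\{|A|,|B|\}$ for Ward's scheme, and $\nu=1$ otherwise. Proposition 4 gives $r^2\ge H/(16\nu)$, so $U=O(z^2\nu r^2)$. Apply amplitude estimation to $d/U$, counting omitted terms as zero. Then $O(z^2\nu/\delta)$ calls give each mean within $\delta r^2/20$.

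The resulting error in (1) is at most $\delta r^2/10$. In the median scheme, the omitted terms add at most $\delta/250\le\delta r^2/30$. The total is below $\delta r^2/3$.

Sampling from $w_A$ takes time $\tilde O(1)$. We use an array of the members, or in the median scheme an array of the retained points with prefix sums of their weights. ∎

## 4 Performance

### 4.1 Asymptotic worst-case running time

*Proof of the running time in Theorem 2.* Each search causes a push or a merge, and each merge removes two clusters from the stack. Hence there are fewer than $3N$ searches.

Size class $k$ contains at most $N/2^k$ clusters, so it is searched at cost

$$\tilde O\big(\sqrt{N/2^k}\cdot\sqrt{\beta2^k}\big)=\tilde O(\sqrt{N\beta}).$$

A point is flushed at most once. Thus there are at most $N/\beta$ flushes, and each costs $\tilde O(N\sqrt\beta)$. Only flushes create tables, so two tables are combined at most $N/\beta$ times, at cost $O(N)$ each. Member arrays and buffers are joined by appending the smaller to the larger, in total time $O(N\log N)$. Altogether the time is

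$$\tilde O\big(N^{3/2}\sqrt\beta+N^2/\sqrt\beta\big)=\tilde O(N^{7/4}).\qquad∎$$

**Theorem 6.** *The algorithm in Figure 2 runs in time $\tilde O(N^{3/2}\varepsilon^{-7/2})$.*

*Proof.* Let $S$ be the total load of all nodes ever created. We have $S=\tilde O(N/\delta)$ in every scheme:

- For complete, average and Ward, a point changes its node only when $\lfloor\log_{1+\delta}|\cdot|\rfloor$ increases for its cluster.
- For weighted, a point is retained in at most $z+1$ clusters. This also bounds the time to build all arrays of retained points, here and in the median scheme.
- For centroid and median, there are $2N-1$ nodes.

The list $\mathcal L_k$ therefore has length at most $S/2^k$.

All cluster dissimilarities are at most $N\Delta$. By (2), every selected level is less than $Q=\lceil\log_{1+\delta}(8N\Delta)\rceil=\tilde O(1/\delta)$. Each start of a scan is thus followed by at most $Q$ passes.

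Fix a scan $(A,k)$, and write $s=s(A)$ and $\mu=\mu(A,k)$. Suppose that it is started $t$ times and that a test costs at most $c$. The scan advances over at most $P=tQS/2^k$ positions in total.

Each of its searches ends a pass or causes a merge. If $A$ survives such a merge, it gains at least $2^k$ points. Hence there are at most $E=tQ+1+s/2^k$ searches. By Lemma 1 and the Cauchy–Schwarz inequality, their total cost, including queue operations, is $\tilde O(c\sqrt{PE}+E)$.

Outside Ward's scheme, $t=1$ and $c^2=\tilde O(s2^k/\delta^2)$. Thus

$$c^2P=\tilde O(QSs/\delta^2),\qquad E=O(Qs).$$

In Ward's scheme, $A$ gains fewer than $\delta s$ points during its life, so $t\le1+\sqrt\mu$. Here $c=\tilde O(\mu/\delta)$. Using $\mu\le2^k$, we get

$$c^2P=\tilde O(QS\mu^{3/2}/\delta^2),\qquad E=O(Q\sqrt\mu+s/\mu).$$

Since $\mu\le s$, both cases give $c^2PE=\tilde O(Q^2Ss^2/\delta^2)$. The scan therefore costs $\tilde O(Qs\sqrt S/\delta)$. Summing over all nodes and the $O(\log N)$ ranks gives

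$$\tilde O(QS^{3/2}/\delta)=\tilde O(N^{3/2}\varepsilon^{-7/2}).\qquad∎$$

### 4.2 Lower bounds

**Theorem 7.** *Exact average, weighted, Ward, centroid and median linkage each need $\Omega(N^2)$ quantum queries. This holds for squared Euclidean distances with $O(\log N)$ bits, even if one only asks which of two specified points joins a third one first.*

*Proof.* Deciding whether more than half of $n$ bits are ones takes $\Omega(n)$ quantum queries (Beals et al., 2001). We encode this problem for $n=m^2$, where $m=2^t$, and first take $N=3m$.

**The instance.** Take three groups $X,Y,Z$ of $m$ points, each arranged as the leaves of a complete binary tree. A *block of level $\ell$* is a subtree with $2^\ell$ leaves, and the whole set is the block of level $t+1$. For $x\ne y$, let $u(x,y)=10^\ell$, where $\ell$ is the lowest level at which $x,y$ share a block. Put $u(x,x)=0$.

Index the input bits as $b_{xy}$ with $x\in X$, $y\in Y$. Set $d=u+e/m$, where the symmetric matrix $e$ is zero inside each group and

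$$e=b_{xy}\ \text{ on }X\times Y,\qquad e=\tfrac12+\tfrac1{2m^2}\ \text{ on }Y\times Z,\qquad e=2\ \text{ on }X\times Z.$$

A query to $d$ takes $O(1)$ queries to the bits.

**It is Euclidean.** By Schoenberg (1935), it suffices to show that $v^{\mathsf T}dv\le0$ whenever $\sum_xv_x=0$. Let $I_\ell$ be the matrix that indicates pairs in different blocks of level $\ell$. Then

$$v^{\mathsf T}I_\ell v=-\sum_{\text{blocks }B\text{ of level }\ell}\Big(\sum_{x\in B}v_x\Big)^2\le0 .$$

The matrix $u$ is a nonnegative combination of the $I_\ell$, and $I_0$ has coefficient $10$. Hence $v^{\mathsf T}uv\le-10\|v\|^2$. The row sums of $e/m$ are at most $4$, so $v^{\mathsf T}dv\le-6\|v\|^2$.

**The first $N-3$ merges are forced.** Suppose inductively that all current clusters are blocks of level $\ell-1$ or $\ell$, where $\ell\le t$, and that some have level $\ell-1$.

Leave aside Ward's size factor for the moment. Two sibling blocks of level $\ell-1$ have dissimilarity at most $10^\ell$. Every other pair has dissimilarity at least $10^{\ell+1}-10^\ell$, by (1) in the geometric cases. Ward's factor is $2^{\ell-1}$ for the siblings and no smaller for any other pair. Thus every scheme merges siblings of level $\ell-1$.

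We arrive at the clusters $X,Y,Z$. Their weights are uniform in all five schemes, because their merge trees are balanced.

**The next merge decides the majority.** The three clusters have equal sizes and equal values of $M(A,A)$. In each scheme, $D(A,B)$ is therefore the same increasing function of $M(A,B)$ on all three pairs. So $Y$ joins $X$ if at most half of the bits are ones, and it joins $Z$ otherwise.

For other $N$, take the largest $m=2^t$ with $3m\le N$. Give each extra point dissimilarity $N^{10}$ to all other points. The Euclidean argument applies with one more level, and the extra points take no part in the merges above. ∎

**Theorem 8.** *For each of the seven schemes and every $\varepsilon\in[0,1]$, an $\varepsilon$-approximate dendrogram needs $\Omega(N^{3/2})$ quantum queries and $\Omega(N^2)$ randomized classical queries. This holds for squared Euclidean distances in $\{1,3\}$.*

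*Proof.* Let $N=2m$, and let $\pi$ be a permutation of $\{1,\dots,m\}$. Put $d(x_i,y_{\pi(i)})=1$, and let all other off-diagonal entries be $3$. This is realized by the points $\sqrt{5/4}\,e_i\pm f_i/2$, where all $e_i,f_i$ are orthonormal. For odd $N$, add one point of a further pair.

Consider clusters that are singletons or matched pairs. In every scheme, two matched singletons have dissimilarity $1$, and any other two clusters have dissimilarity at least $5/2$. The first $m$ merges therefore reveal $\pi$, and in particular its sign.

We use the relational adversary bounds. Relate inputs with different answers so that each input has $g$ neighbors. Let $l(\pi,p)$ count the neighbors that differ from $\pi$ at position $p$. Then the quantum complexity (Ambainis, 2002) and the randomized complexity (Aaronson, 2006) are, respectively,

$$\Omega\Big(\frac g{\max\sqrt{l(\pi,p)\,l(\pi',p)}}\Big)\qquad\text{and}\qquad\Omega\Big(\frac g{\max\min\{l(\pi,p),l(\pi',p)\}}\Big).$$

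The maxima range over related inputs $\pi,\pi'$ and positions $p$ at which they differ.

Relate permutations that differ by a transposition, so that $g=\binom m2$. An entry $d(x_i,y_j)=1$ is changed by $m-1$ transpositions. An entry $d(x_i,y_j)=3$ is changed by exactly one. The two bounds become $\Omega(m^{3/2})$ and $\Omega(m^2)$. ∎

## 5 Alternative algorithms

The direct approach is to run a classical algorithm and accelerate each search. Without stored tables, a nearest-neighbor search for $A$ costs $\tilde O(\sqrt{N|A|})$. If one cluster absorbs the points one at a time, these bounds add up to $\tilde O(N^2)$. Dynamic closest-pair structures (Eppstein, 2000) do not remove this cost, since they assume that a cluster dissimilarity can be evaluated in constant time.

Several of our ingredients come from earlier work.

- A priority queue of lower bounds with deferred searches is used in the generic algorithm of Müllner (2011).
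- Approximate merging was studied by Abboud et al. (2019), who use geometrically increasing thresholds, and by Bateni et al. (2024) for centroid linkage. These algorithms work with coordinates.
- Dhulipala et al. (2021) refresh a cluster only after it has grown by a fixed factor, for average linkage on sparse graphs.
- Gowda et al. (2026) store distances only for large clusters, to obtain a classical time–space trade-off.
- Searching for the first marked item and summing the costs by Cauchy–Schwarz is a standard quantum technique (Kothari, 2014; Lin and Lin, 2016).

## 6 Extension to vector data

If coordinates in $\mathbb R^p$ are given, the geometric schemes can store their centers, and a cluster dissimilarity costs $O(p)$ arithmetic operations. Eppstein (1995) maintains a closest pair with $O(\log^2N)$ amortized nearest-neighbor operations per update. Together with extremum finding, this immediately gives exact Ward, centroid and median linkage in $\tilde O(N^{3/2}p)$ operations.

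This is consistent with Theorem 7, whose instances have dimension $N-1$. The algorithm in Figure 2 needs no coordinates. It therefore also applies when the distances come from a kernel.

## 7 Conclusion

With dissimilarity input, exactly two of the seven standard schemes have an asymptotic quantum speed-up for the exact dendrogram: single and complete linkage. With a fixed tolerance in each merge, all seven have quantum complexity $\tilde\Theta(N^{3/2})$, while the classical complexity stays quadratic.

Two questions remain open. One is the exponent of exact complete linkage, which lies between $3/2$ and $7/4$. The other is the best dependence on $\varepsilon$.
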